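# Contraction Despite Misalignment: Exact Constraint-Independent Conditions for Monotone Linear-Quadratic Model Predictive Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with a model predictive game (MPG) controller repeatedly solves a finite-horizon game and applies its own first move. For agents that conjecture different games, Yıldırım, Collins and Ferguson gave a linear matrix inequality (LMI) that is sufficient for stability, whatever the input constraints. We find the exact condition for a guarantee of this kind, for open-loop stable plants and strongly monotone linear-quadratic games. The loop is incrementally exponentially stable, uniformly over the local convex input constraints and penalties that each agent may conjecture, if and only if an explicit joint spectral radius is below one. For a scalar state, this is also equivalent to global asymptotic stability under all conjectured constraints. We then let constraints couple the stages of a player's plan and assume that monotonicity is uniform in the horizon. As the horizon grows, each agent's worst-case response converges to the value of a semidefinite program whose size does not depend on the horizon. With at least four agents and a nonscalar state, this value must also be maximized over one direction in the state space. In the duopoly of Yıldırım et al., the certified misspecification level rises from about 0.48 to about 0.794, which is sharp when conjectured constraints are arbitrary. For their particular constraints, we show that local and global stability coincide.

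## I. INTRODUCTION

Firms in a supply chain, or devices on a shared grid, act on one dynamical system while pursuing separate goals. A model predictive game (MPG) controller lets such an agent anticipate the others. It computes a Nash equilibrium (NE) of a finite-horizon game, applies its own first move, and starts again from the next state [2], [3]. An agent rarely knows the objectives or capabilities of its rivals, so the games inside different controllers need not agree.

Most stability results concern a single shared game. Hall et al. [2] obtained an LMI certificate from dissipativity. Stability can also be enforced through terminal costs [4] or filters [5], whereas a long horizon need not provide it [6]. The closest work to ours is that of Yıldırım, Collins and Ferguson [1]. They showed that individually stable games can form an unstable loop, and gave a sufficient LMI for heterogeneous linear-quadratic (LQ) games. The size of that LMI grows with the horizon. In their duopoly it certifies misspecification levels up to about 0.48, although local stability lasts until about 0.84. They leave misspecified constraints and models to future work.

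For single-agent predictive control, there are sufficient contraction LMIs for convex regularizers [7] and stability tests with dynamic multipliers [8], [9]. Kharitenko and Scherer [10] proved that the dynamic multiplier test for a Lur'e system is exact if the plant may be replicated arbitrarily often. Our necessity results concern contraction and keep the plant at its actual dimension.

We use several classical ideas. Difference inclusions are analyzed through norms as in [11], and incremental stability through linearization along trajectories as in [12]. Weighting the players of a monotone game is due to Rosen [13], and our storage functions are those of Willems [14]. Megretski and Treil [15] made the S-procedure lossless by shifting signals far apart in time. We apply their device along the prediction horizon, where the initial state and the end of the horizon both break shift invariance.

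The paper makes three contributions, all for open-loop stable plants and strongly monotone LQ games.

1. Theorem 1 gives a necessary and sufficient condition for incremental exponential stability, uniformly over agent-specific local convex constraints and penalties. It is strictly weaker than the LMI of [1] and yields a stronger conclusion.
2. Theorem 2 treats constraints on whole plans, under monotonicity that is uniform in the horizon. It evaluates each agent's contribution to the condition exactly in the long-horizon limit, through LMIs whose size is independent of the horizon.
3. For the duopoly of [1] with stagewise constraints, we compute the exact constraint-independent threshold at every horizon. We also close the gap between the local and global thresholds for the instance simulated there.

## II. MODEL SETUP

We write $|\cdot|$ for the Euclidean norm, $|x|_P^2=x^\top Px$, and $\mathbf 1$ for a vector of ones. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$.

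### A. Monotone Games with Convex Penalties

Consider a game with quadratic costs and pseudo-gradient $Hu+g$. Let each player also pay a proper closed convex function of its own action, and let $\varphi$ be the sum of these functions. A local constraint corresponds to an indicator function. If $H+H^\top\succ0$, the NE are the solutions of $0\in Hu+g+\partial\varphi(u)$.

**Proposition 1** (see [16]). *If $v^\top Hv\ge\mu|v|^2$ for all $v$, with $\mu>0$, then this inclusion has exactly one solution. The solution is $1/\mu$-Lipschitz in $g$.*

### B. Model Predictive Games

The agents $N=\{1,\dots,n\}$ act on the plant
$$x_{t+1}=Ax_t+\sum_{i\in N}B_iu_{i,t},\tag{1}$$
where $x_t\in\mathbb R^d$, $u_{i,t}\in\mathbb R^{m_i}$ and $m=\sum_im_i$. As in [1], agent $j$ attributes to player $i$ the stage cost
$$x^\top Q_i^{(j)}x+x^\top q_i^{(j)}+u^\top R_i^{(j)}u,\tag{2}$$
with $Q_i^{(j)}\succeq0$ and $R_i^{(j)}$ symmetric. Costs are summed over the stages $k=0,\dots,K-1$, where $K\ge2$, with no terminal cost.

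Eliminating the predicted states gives a game in the joint plan $u^{(j)}\in\mathbb R^{Km}$. Its pseudo-gradient at the measured state $x$ is $H_ju^{(j)}+G_jx+c_j$. The vectors $q_i^{(j)}$ enter only through $c_j$, which vanishes when they do.

### C. MPG Controllers with Misspecifications

We also let each agent hold its own conjectures about constraints and nonquadratic input costs. Split the stacked prediction $u=\operatorname{col}(u^{(j)})_{j\in N}$ into blocks $u_b$ in one of two ways.

- *Stagewise:* $b=(j,i,k)$, and $u_b$ is agent $j$'s prediction of player $i$'s move at stage $k$.
- *Planwise:* $b=(j,i)$, and $u_b$ is agent $j$'s prediction of player $i$'s whole plan. This allows, for example, a budget over the horizon.

**Definition 1** (Instance). Fix the plant, the horizon, the quadratic weights and a block structure. An *instance* is a choice of the vectors $q_i^{(j)}$ and of a proper closed convex function $\varphi_b$ for each block. It is a *constrained instance* if every $\varphi_b$ is the indicator of a nonempty compact convex set.

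The model of [1] is the stagewise constrained instance that uses the same set $\mathcal U_i$ for all $j$ and $k$. Every stagewise instance is also a planwise instance.

Put $H=\operatorname{blkdiag}(H_j)$, $G=\operatorname{col}(G_j)$, $c=\operatorname{col}(c_j)$ and $\varphi(u)=\sum_b\varphi_b(u_b)$. The predictions $u(x)$ solve
$$0\in Hu+Gx+c+\partial\varphi(u).\tag{3}$$
Each agent applies its own first move, so the closed loop is
$$x_{t+1}=f(x_t):=Ax_t+\hat Bu(x_t),\qquad \hat Bu=\sum_{j\in N}B_ju^{(j)}_{j,0}.\tag{4}$$

Let $\mu_j$ be the strong monotonicity constant of $H_j$. The LMI of [1, Thm. 1] asks for $P\succ0$ and $\lambda_j>0$ such that, for all $(x,v)\ne0$,
$$|Ax+\hat Bv|_P^2-|x|_P^2<\sum_{j\in N}\lambda_j\big(\mu_j|v^{(j)}|^2+v^{(j)\top}G_jx\big).\tag{5}$$
It has size $d+nKm$ and does not depend on the instance.

## III. STABILITY ANALYSIS

### A. Motivating Example

Take $x_{t+1}=0.8x_t+u_{1,t}+u_{2,t}$, with conjectured stage costs $Q_i^{(j)}x^2+r_i^{(j)}u_i^2$ and $r_i^{(j)}>0$. If $K=2$, all $r_i^{(j)}=1$ and all $Q_i^{(j)}=Q\ge9/8$, then (5) is infeasible, although the agents agree completely.

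Yet this loop contracts by the factor $0.8$ for every horizon, every stagewise instance and all weights that make the games strongly monotone (Appendix A). No misspecification within this family destabilizes it. Condition (5) fails because it guards against changes of prediction that no instance can produce. We therefore begin by identifying the changes that can occur.

### B. Stability Conditions

**Assumption 1.** The matrix $A$ is Schur stable, and there is $\mu>0$ with $v^\top H_jv\ge\mu|v|^2$ for all $v$ and all $j\in N$.

This follows from the assumptions of [1]. Compactness of the constraints is not required.

**Definition 2** (Response). A *response* of agent $j$ to $x$ is a vector $v\in\mathbb R^{Km}$ with $v_b^\top(H_jv+G_jx)_b\le0$ for each of its blocks $b$. The set of responses is $\mathcal V_j^K(x)$, and the worst-case response in the direction $y\in\mathbb R^d$ is
$$h_j^K(x,y)=\max\{y^\top B_jv_{j,0}:v\in\mathcal V^K_j(x)\}.\tag{6}$$

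Let $D$ range over the symmetric positive definite matrices that are block diagonal for the chosen blocks. Define
$$M(D)=A-\hat B(H+D)^{-1}G,\qquad\mathcal M_K=\overline{\{M(D)\}}.\tag{7}$$
The set $\mathcal M_K$ is compact because $\|(H+D)^{-1}\|_2\le1/\mu$. Let $\varrho_K$ be its joint spectral radius,
$$\varrho_K=\lim_{T\to\infty}\ \max_{M_t\in\mathcal M_K}\|M_{T-1}\cdots M_0\|_2^{1/T}.$$

**Proposition 2** (Rota and Strang [17]; see [18] for continuity). *The joint spectral radius of a nonempty compact set $\mathcal M$ is the infimum, over norms on $\mathbb R^d$, of the largest induced norm of a matrix in $\mathcal M$. It is continuous in the Hausdorff metric.*

**Theorem 1.** *Under Assumption 1, for either block structure,*
$$\varrho_K=\inf_{\|\cdot\|}\ \max_{\|x\|\le1,\ \|y\|_*\le1}\Big(y^\top Ax+\sum_{j\in N}h_j^K(x,y)\Big),\tag{8}$$
*and the following are equivalent.*

*(i) $\varrho_K<1$.*

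*(ii) In some norm, the maps $f$ of all instances are contractions with a common factor.*

*(iii) There are $C$ and $\rho<1$ such that any two trajectories of any one instance satisfy*
$$|x_t-x_t'|\le C\rho^t|x_0-x'_0|\qquad(t\ge0).\tag{9}$$

*In that case every instance has a globally exponentially stable equilibrium, and $\varrho_K$ is the infimum of the rates in (iii). Restricting (ii) to constrained instances gives an equivalent condition. If $d=1$, the conditions are also equivalent to:*

*(iv) Every constrained instance has a globally asymptotically stable equilibrium.*

Appendix B contains the proof. The main step is (iii)$\Rightarrow$(i). An instance is time-invariant, whereas $\varrho_K$ allows arbitrary switching, so we must realize each finite switching sequence along a trajectory of a single instance.

The right side of (5) is nonpositive on responses. Hence (5) implies $\varrho_K<1$ for both block structures, and Theorem 1 contains the theorem of [1]. Section III-A shows that the inclusion is strict. More generally, any test that guarantees (9) over this class of instances implies (i).

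By (ii), the estimate (9) persists when agents revise their constraints or linear cost terms at every step. The necessity statements do use the freedom in Definition 1: sets may differ between blocks, and (iii) includes penalties. For $d>1$ we do not claim that (i) is necessary for convergence to an equilibrium alone.

### C. Stability Conditions for Long Horizons

Problem (6) is a nonconvex quadratic program in $Km$ variables. We now show that, for planwise blocks, a long horizon reduces it to convex programs of fixed size.

**Assumption 2.** Assumption 1 holds for every $K\ge2$ with the same $\mu$.

Fix an agent $j$ and omit it from the weights. Let $\mathcal X_i$ be the controllable subspace of $(A,B_i)$. Split the predicted state into its free part and the contributions of the players:
$$z=(z^0,z^1,\dots,z^n)\in\mathcal X:=\mathbb R^d\times\mathcal X_1\times\dots\times\mathcal X_n,\qquad\sigma(z)=\sum_{i=0}^nz^i.$$
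A joint move $v\in\mathbb R^m$ sends $z$ to $z^+=(Az^0,Az^1+B_1v_1,\dots,Az^n+B_nv_n)$. Let $\mathcal X'=\{z\in\mathcal X:z^0=0\}$, and put
$$\ell_i(z,v)=(z^i)^\top Q_i\,\sigma(z)+v_i^\top(R_iv)_i,\qquad\ell_\lambda=\sum_{i\in N}\lambda_i\ell_i.\tag{10}$$

For a subspace $\Theta\subseteq\mathbb R^d$, consider weights $\lambda\in\mathbb R^n_{\ge0}$ and quadratic forms $S$ on $\mathcal X$ and $E$ on $\mathcal X'$ such that
$$\begin{aligned}
\ell_\lambda(z,v)+S(z^+)-S(z)&\ge0&&(z\in\mathcal X,\ v\in\mathbb R^m),\\
\ell_\lambda(z,v)+E(z^+)-E(z)&\ge0&&(z\in\mathcal X',\ v\in\mathbb R^m),\\
E(z)&\le0&&(z\in\mathcal X',\ \sigma(z)\in\Theta).
\end{aligned}\tag{11}$$
Write $\omega(x,v)$ for $\ell_\lambda(z,v)+S(z^+)$ evaluated at $z=(x,0,\dots,0)$. Let $\eta_j(x,y,\Theta)$ be the infimum of $\gamma$ subject to (11) and
$$y^\top B_jv_j\le\gamma+\omega(x,v)\qquad(v\in\mathbb R^m).\tag{12}$$
This is a semidefinite program in $(\gamma,\lambda,S,E)$. Its LMIs have size at most $(n+1)d+m$.

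Let $\mathbb L=\{\mathbb R^d\}$ if $d=1$ or $n\le3$. Otherwise let $\mathbb L$ be the set of lines through the origin of $\mathbb R^d$.

**Theorem 2.** *Under Assumption 2, with planwise blocks, for all $j$, $x$ and $y$,*
$$\lim_{K\to\infty}h_j^K(x,y)=h_j^\infty(x,y):=\sup_{\Theta\in\mathbb L}\eta_j(x,y,\Theta).\tag{13}$$
*Moreover $\varrho_K\to\varrho_\infty$, where $\varrho_\infty$ is given by (8) with $h_j^\infty$ in place of $h_j^K$. The conditions of Theorem 1 therefore hold for all large $K$ if $\varrho_\infty<1$, and fail for all large $K$ if $\varrho_\infty>1$.*

The proof is in Appendix C. For a scalar state and any number of agents, $2n$ semidefinite programs give the exact limiting rate:
$$\varrho_\infty=\max_{y=\pm1}\Big(yA+\sum_{j\in N}\eta_j(1,y,\mathbb R)\Big).$$
In higher dimension, any norm can be approximated by a polytopic one, and the expression in (8) is convex in $x$ and in $y$ separately. Thus $\varrho_\infty<1$ exactly when that expression is below one at all pairs of vertices of some polytopic unit ball and its dual. For $n\le3$ and a given polytope, this is a finite system of LMIs. Each agent evaluates its own term without disclosing its conjectures.

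A quadratic norm gives a single sufficient system of LMIs for any $d$ and $n$.

**Corollary 1.** *Let Assumption 2 hold. Suppose that each agent $j$ has a solution of (11) with $\Theta=\mathbb R^d$, with associated form $\omega_j$. Suppose also that some $P\succ0$ satisfies*
$$\Big|Ax+\sum_{j\in N}B_jv_j^{(j)}\Big|_P^2-|x|_P^2<\sum_{j\in N}\omega_j(x,v^{(j)})\tag{14}$$
*for all nonzero $(x,v^{(1)},\dots,v^{(n)})\in\mathbb R^{d+nm}$. Then $\varrho_\infty<1$.*

The proofs never use that an agent predicts with the true plant. They apply unchanged if agent $j$ builds $H_j$, $G_j$ and the dynamics of $z$ from its own Schur stable model. The true plant is then kept in (4), (6)–(8), and on the left sides of (12) and (14).

### D. Duopoly Example

The duopoly of [1] has $x_{t+1}=ax_t+u_{1,t}+u_{2,t}$ with $a=0.65$, and a misspecification level $\delta\in[0,1]$. Let $Q^{(j)}$ be the column vector of state weights in firm $j$'s game. Let row $i$ of $\bar R^{(j)}$ be row $i$ of $R_i^{(j)}$. The data are
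$$Q^{(1)}=\begin{bmatrix}0.6\\0.24+1.02\delta\end{bmatrix},\qquad\bar R^{(1)}=\begin{bmatrix}1.6&1.9\\-0.4+0.2\delta&3-2.2\delta\end{bmatrix},$$
$$Q^{(2)}=\begin{bmatrix}0.6+0.12\delta\\0.24\end{bmatrix},\qquad\bar R^{(2)}=\begin{bmatrix}1.6+0.3\delta&1.9-3\delta\\-0.4&3\end{bmatrix}.$$

**Proposition 3.** *Assumption 2 holds for all $\delta\in[0,1]$, and:*

*(i) With stagewise blocks and $\bar p_K=\sum_{l=0}^{K-2}a^{2l}$,*
$$\varrho_K=a+\frac{a\max\{0,\ 3.258\delta-1.344\}}{(5.56-3.9\delta)/\bar p_K+1.968-1.746\delta}.\tag{15}$$

*(ii) With planwise blocks, $\varrho_K\le0.99$ for all $K\ge2$ and $\delta\le0.65$.*

*(iii) For the instance of [1], with $K=3$, $q_i^{(j)}=0$ and $\mathcal U_i=[-50,50]$, the origin is globally exponentially stable if and only if it is locally asymptotically stable.*

Appendix D gives the proof. The resulting ranges are listed below. The values $0.48$ and $0.84$ were computed in [1].

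| Setting | Stability is guaranteed for | Sharp |
|---|---|---|
| LMI (5), $K=3$ | $\delta<\delta_c\approx0.48$ | no |
| All planwise instances, all $K$ | $\delta\le0.65$ | not claimed |
| All stagewise instances, uniformly in $K$ | $\delta<0.7637\ldots$ | yes |
| All stagewise instances, $K=3$ | $\delta<0.7944\ldots$ | yes |
| The instance of [1] | $\delta<\delta^\star\approx0.84$ | yes |

In the worst stagewise instance, Firm 1 expects Firm 2 to correct the price at once and leans against that correction. Firm 2, however, cannot move.

## IV. CONCLUSION

For stable plants and strongly monotone LQ games, we characterized when misaligned MPG controllers contract uniformly over their conjectured constraints and penalties. For planwise constraints and uniformly monotone games, the long-horizon limit of each agent's contribution is determined exactly by LMIs of fixed size. It remains open whether stagewise constraints admit a similar exact description, and whether the search over lines in Theorem 2 can be removed.

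## APPENDIX

### A. Details of the Motivating Example

For $K=2$ and the common weights, $\mu_j=2$ and the first-stage entries of $G_j$ equal $1.6Q$. Take $x=1$ and $v^{(j)}_{j,0}=-0.8Q$, with all other entries zero. The right side of (5) vanishes, while $Ax+\hat Bv=0.8-1.6Q\le-1$. So (5) fails.

For general weights and stagewise $D$, the equation $(H+D)v=-Gx$ describes, for each agent, an unconstrained game with input weights $r_{i,k}>0$. With $a=0.8$, its optimality conditions are
$$r_{i,k}v_{i,k}=-p_{i,k+1},\qquad p_{i,k}=Q_ix_k+ap_{i,k+1},\qquad p_{i,K}=0.$$
Suppose $p_{i,k+1}=\pi_{i}x_{k+1}$ with $\pi_i\ge0$, and put $s_i=\pi_i/r_{i,k}$. Then $x_{k+1}=ax_k/(1+s_1+s_2)$, so $p_{i,k}$ is a nonnegative multiple of $x_k$. By backward induction, agent $j$'s first move is $-a\theta_jx$ for some $\theta_j\in[0,1)$. Hence $M(D)=a(1-\theta_1-\theta_2)\in[-a,a]$, and the claim follows from (16) and (18) below.

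### B. Proof of Theorem 1

The first two parts identify the increments of the loop and give all implications except (iii)$\Rightarrow$(i). The last two prove that implication.

*1) Increments and responses:* Let $\mathcal V(x)=\prod_j\mathcal V_j^K(x)$. Summing the defining inequalities gives $\mu|v|\le|Gx|$, so $\mathcal V(x)$ is compact. Monotonicity of each $\partial\varphi_b$ in (3) gives, for every instance,
$$u(x)-u(x')\in\mathcal V(x-x').\tag{16}$$
Conversely, let $v\in\mathcal V(x)$. Take $c=0$ and constrain each block to the segment $[-v_b,v_b]$. Since $(s-1)v_b^\top(Hv+Gx)_b\ge0$ for $s\le1$, this constrained instance has
$$u(0)=0,\qquad u(\pm x)=\pm v.\tag{17}$$

We next show that
$$\mathcal M_Kx=Ax+\hat B\,\mathcal V(x).\tag{18}$$
If $(H+D)v=-Gx$, then $v_b^\top(Hv+Gx)_b=-v_b^\top D_bv_b\le0$. Together with compactness, this gives one inclusion.

For the other, take $v\in\mathcal V(x)$ and put $w=-(Hv+Gx)$, $\tilde v=v+\varepsilon w$ and $\tilde w=w+\varepsilon v$, with $\varepsilon>0$. If $v_b=w_b=0$, let $D_b=I$. Otherwise $\tilde v_b^\top\tilde w_b>0$, and we let
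$$D_b=I-\frac{\tilde v_b\tilde v_b^\top}{|\tilde v_b|^2}+\frac{\tilde w_b\tilde w_b^\top}{\tilde v_b^\top\tilde w_b}\succ0.$$
Then $D\tilde v=\tilde w$, so $(H+D)\tilde v+Gx=O(\varepsilon)$. Hence $-(H+D)^{-1}Gx\to v$ as $\varepsilon\to0$, which proves (18).

It follows that $\max_{M\in\mathcal M_K}y^\top Mx=y^\top Ax+\sum_jh_j^K(x,y)$. Proposition 2 now gives (8).

*2) Contraction and the scalar case:* Let $\varrho_K<\rho<1$. Proposition 2, (16) and (18) give a norm in which every $f$ is a $\rho$-contraction. This proves (ii). Equivalence of norms turns (ii) into (iii) with the same rate, and Banach's theorem gives the equilibrium and (iv).

If (ii) holds for constrained instances, then (17) and (18) bound the induced norm of every $M\in\mathcal M_K$ by the contraction factor. This gives (i).

Now let $d=1$ and $\varrho_K\ge1$. The set $\mathcal M_K$ is a compact interval, because $D$ ranges over a convex set. It contains $A=\lim_{s\to\infty}M(sI)$, and $|A|<1$. It therefore contains some $M\in\{1,-1\}$. By (17) and (18), a constrained instance has $f(\pm1)=\pm M$. This instance has two fixed points or an orbit of period two, so (iv) fails.

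*3) A trajectory with distinct predictions:* Assume (iii), set $c=0$ and fix $T\ge1$. Let $\mathcal F$ be the convex class of penalties in which each $\varphi_b$ is real analytic, has positive definite Hessian everywhere, and satisfies $\nabla\varphi_b(0)=0$. Write $u_{b,t}(\varphi,x)$ for block $b$ of the prediction made at time $t$ along the trajectory from $x$. For $\varphi\in\mathcal F$ the origin is an equilibrium with $u(0)=0$. So (9) and Proposition 1 give $u_{b,t}\to0$ as $t\to\infty$.

Call $(b,t)$ *idle* if $u_{b,t}$ vanishes identically on $\mathcal F\times\mathbb R^d$. Suppose that $u_{b,t}\equiv u_{b,s}$ for some $s>t$. Restarting the trajectory at multiples of $s-t$ gives $u_{b,t}\equiv u_{b,t+k(s-t)}$ for all $k\ge0$. Letting $k\to\infty$ shows that $(b,t)$ is idle.

Thus, for each non-idle $(b,t)$ with $t<T$, none of the functions
$$|u_{b,t}|^2,\qquad|u_{b,t}-u_{b,s}|^2\quad(t<s<T)$$
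vanishes identically. For each of these finitely many functions, pick a pair $(\varphi,x)$ at which it is nonzero. Parametrize the convex combinations of these pairs by a simplex.

Since $H+\nabla^2\varphi$ is invertible, the implicit function theorem makes all these functions continuous on the simplex and analytic in its relative interior. Each is nonzero near a vertex, so their product is not identically zero. We obtain one pair $(\varphi,x)$ such that, for each $b$, the points $u_{b,t}$ with $t<T$ and $(b,t)$ non-idle are distinct and nonzero. Call these points, together with $0$, the *nodes* of block $b$.

*4) Prescribing the Jacobians:* Let $D_0,\dots,D_{T-1}$ be any matrices allowed in (7), with blocks $D_{b,t}$. Let $\psi(r)=r^2/2$ for $r\le\varepsilon$, and $\psi(r)=\varepsilon r-\varepsilon^2/2$ otherwise. Define $\tilde\varphi_b(\xi)$ as the maximum of the constant $\varphi_b(0)$ and the functions
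$$\varphi_b(u_{b,t})+\nabla\varphi_b(u_{b,t})^\top(\xi-u_{b,t})+\psi\big(|\xi-u_{b,t}|_{D_{b,t}}\big),$$
one for each nonzero node. This is a convex Lipschitz function.

By strict convexity, at each node the tangent plane of $\varphi_b$ at that node lies strictly above those at the other nodes. For small $\varepsilon$, therefore, $\tilde\varphi_b$ is constant near $0$. Near a nonzero node $u_{b,t}$ it is quadratic with Hessian $D_{b,t}$, and its gradient at the node equals that of $\varphi_b$.

So $\tilde\varphi$ produces the same first $T$ steps from $x$ as $\varphi$, and its $T$-step map is affine near $x$. Variations obey
$$y_{t+1}=Ay_t+\hat Bv_t,\qquad(H+\tilde D_t)v_t=-Gy_t,\tag{19}$$
where $\tilde D_t$ is $D_t$ with its idle blocks set to zero.

Idle predictions also vanish for $\tilde\varphi$, from every initial state. To see this, convolve each $\tilde\varphi_b$ with a Gaussian of variance $\tau$, add $\tau|\xi|^2$, and subtract the linear part at $0$. That linear part tends to zero with $\tau$, because $\tilde\varphi_b$ is Lipschitz and constant near $0$. We obtain $\varphi^\tau\in\mathcal F$ converging locally uniformly to $\tilde\varphi$.

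At any state $x'$, the corresponding predictions $u^\tau$ and $\tilde u$ have norm at most $|Gx'|/\mu$. Adding their subgradient inequalities gives
$$\mu|u^\tau-\tilde u|^2\le(\varphi^\tau-\tilde\varphi)(\tilde u)+(\tilde\varphi-\varphi^\tau)(u^\tau)\longrightarrow0.$$
The prediction maps share a Lipschitz constant, so finite trajectories converge too. This proves the claim.

Consequently $v_{b,t}=0$ in (19) whenever $(b,t)$ is idle, and $\tilde D_t$ may be replaced there by $D_t$. The Jacobian of the $T$-step map is thus $M(D_{T-1})\cdots M(D_0)$. By (9), its norm is at most $C\rho^T$. Since $T$ and the $D_t$ were arbitrary, $\varrho_K\le\rho$. With part 2, this also identifies the infimal rate. $\blacksquare$

### C. Proofs of Theorem 2 and Corollary 1

The proof has five parts. In the first four we fix agent $j$ and write $H,G$ for $H_j,G_j$. Constants $C$ do not depend on $K$. Since $A$ is Schur stable, $H$ and $G$ are bounded uniformly in $K$.

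Let $z_k$ be the trajectory generated by a plan $v$ from $z_0=(x,0,\dots,0)$. Differentiating player $i$'s cost in the direction of its own plan $v_i$ gives
$$\Phi_i^K(v;x):=\tfrac12v_i^\top(Hv+Gx)_i=\sum_{k=0}^{K-1}\ell_i(z_k,v_k).$$
The responses are the plans for which the vector $\Phi^K(v;x)\in\mathbb R^n$ is nonpositive. For square-summable $v$, define $\Phi^\infty$ by the infinite sum. Assumption 2 gives $\mathbf 1^\top\Phi^K(v;0)\ge\mu|v|^2/2$, also for $K=\infty$.

*1) Upper bound:* Let $v\in\mathcal V_j^K(x)$. Then $|v|\le C|x|$ and $\sum_{k\le K}|z_k|^2\le C|x|^2$. So some stage $l\in[K/2,K-1]$ has $|z_l|^2\le C|x|^2/K$.

Let $(\lambda,S,E)$ satisfy (11), and let $z_k'$ be $z_k$ with its free part set to zero. Replacing $z_k$ by $z_k'$ for $k\ge l$ changes $\sum_k\ell_\lambda$ by at most $C|x|^2/K$, since $A^kx$ decays exponentially. Sum the first line of (11) over $1\le k<l$, and the second over $l\le k<K$. As $\lambda^\top\Phi^K(v;x)\le0$, we get
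$$\omega(x,v_0)\le E(z_K')+C|x|^2/K.\tag{20}$$

Take maximizers in (6) along a subsequence that attains $\limsup_Kh_j^K(x,y)$ and on which $z'_K$ converges to some $z^*$. Choose $\Theta\in\mathbb L$ containing $\sigma(z^*)$. Every solution of (11) for this $\Theta$ has $E(z^*)\le0$. Hence (12) and (20) give $\limsup_Kh_j^K(x,y)\le\eta_j(x,y,\Theta)$.

To prove (13), it remains to show that $\eta_j(x,y,\Theta)\le h_*:=\liminf_Kh_j^K(x,y)$ for each $\Theta\in\mathbb L$.

*2) Correcting approximate responses:* We claim that
$$\Phi^K(v;x)\le\varepsilon\mathbf 1\quad\Longrightarrow\quad y^\top B_jv_{j,0}\le h_j^K(x,y)+C\sqrt\varepsilon.\tag{21}$$
Put $w=-(Hv+Gx)$, and write the players' blocks as $v_i=s_i+t_i$ and $w_i=s_i-t_i$. The hypothesis reads $|t_i|^2\le|s_i|^2+2\varepsilon$. Shortening each $t_i$ by at most $\sqrt{2\varepsilon}$ gives $\tilde v$ and $\tilde w$ with $\tilde v_i^\top\tilde w_i\ge0$.

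Thus $\tilde w_i$ is normal to the segment $[-\tilde v_i,\tilde v_i]$ at $\tilde v_i$. With these segments as constraints and $c=0$, the plan $\tilde v$ solves agent $j$'s part of (3) up to a residual of size $C\sqrt\varepsilon$. By Proposition 1, the exact solution is within $C\sqrt\varepsilon$ of $v$. It is a response by (16), since the solution at the zero state is zero. This proves (21).

*3) Convexity:* Fix $\Theta\in\mathbb L$. A *head* is a finitely supported input sequence $v$. A *tail* is a plan $w$ of some finite length $L$ that steers $z_0=0$ to a point with $\sigma(z_L)\in\Theta$. Put $\Psi(w)=\Phi^L(w;0)$, which does not change if zeros are prefixed to $w$. Define the open set
$$\mathcal A=\{(p,r)\in\mathbb R\times\mathbb R^n:\ p<y^\top B_jv_{j,0},\ \ r>\Phi^\infty(v;x)+\Psi(w)\ \text{ for some head }v\text{ and tail }w\}.$$
We show that $\mathcal A$ is midpoint convex, and hence convex.

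Let $e^{[s]}$ be a head $e$ delayed by $s\ge1$ stages. Adding it to a head $v$ leaves the first move unchanged. By stability of $A$,
$$\Phi^\infty(v+e^{[s]};x)\longrightarrow\Phi^\infty(v;x)+\Phi^\infty(e;0)\qquad(s\to\infty).\tag{22}$$
For two heads, the parallelogram law gives
$$\tfrac12\big[\Phi^\infty(v;x)+\Phi^\infty(v';x)\big]=\Phi^\infty\big(\tfrac{v+v'}2;x\big)+\Phi^\infty\big(\tfrac{v-v'}2;0\big).\tag{23}$$
For two tails, taken of equal length $L\ge3$, we claim that there are a tail $w_1$ and a head $w_2$ with
$$\tfrac12\big[\Psi(w)+\Psi(w')\big]=\Psi(w_1)+\Phi^\infty(w_2;0).\tag{24}$$

If $\Theta$ is a line, set
$$w_1=\frac{w\cos\theta+w'\sin\theta}{\sqrt2},\qquad w_2=\frac{w'\cos\theta-w\sin\theta}{\sqrt2}.$$
Both are tails, and $\Psi(w_1)+\Psi(w_2)$ equals the left side of (24). Since $\Theta$ is one-dimensional, we can choose $\theta$ so that $w_2$ ends with $\sigma(z_L)=0$. If $w_2$ is extended by zeros, $\sigma$ stays zero and all later terms (10) vanish. Thus $\Psi(w_2)=\Phi^\infty(w_2;0)$.

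If $\Theta=\mathbb R^d$ and $n\le3$, we use Polyak's theorem [19]. It states that three quadratic forms on a real space of dimension at least three have a convex joint range if some linear combination of them is positive definite. Apply it to the components of $\Psi$ on $\mathbb R^{Lm}$, padded with zero forms if $n<3$. This gives (24) with $w_2=0$.

Now take two points of $\mathcal A$, with witnesses $(v,w)$ and $(v',w')$. Start from the head $(v+v')/2$ and add $(v-v')/2$ and then $w_2$, each with a sufficiently large delay. By (22)–(24), this head and the tail $w_1$ witness the midpoint.

*4) Weights and storage functions:* Suppose that $(p,\varepsilon\mathbf 1)\in\mathcal A$, with witness $(v,w)$. Place $v$ at the start and $w$ at the end of a plan of length $K$. The value of $\Phi^K$ on this plan tends to $\Phi^\infty(v;x)+\Psi(w)$, so (21) gives $p\le h_*+C\sqrt\varepsilon$. Hence, for any $\gamma>h_*$, the point $(\gamma,\varepsilon\mathbf 1)$ lies outside $\mathcal A$ for some $\varepsilon>0$.

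Separation gives $(\alpha,\lambda)\ne0$ with
$$\alpha p-\lambda^\top r\le\alpha\gamma-\varepsilon\lambda^\top\mathbf 1\qquad\text{on }\mathcal A.$$
Since $p$ can be decreased and $r$ increased within $\mathcal A$, we have $\alpha\ge0$ and $\lambda\ge0$. The origin is in the closure of $\mathcal A$, which forces $\alpha>0$. Normalizing $\alpha=1$, we obtain, for all heads and tails,
$$y^\top B_jv_{j,0}\le\gamma+\lambda^\top\Phi^\infty(v;x)+\lambda^\top\Psi(w).\tag{25}$$
Scaling $v$ and $w$ shows that $\lambda^\top\Phi^\infty(v;0)\ge0$ and $\lambda^\top\Psi(w)\ge0$.

By Assumption 2, (25) also holds with weights $\mathbf 1$ and some finite constant in place of $\gamma$. Take a convex combination that gives this second inequality a small weight. After an arbitrarily small change of $\gamma$, we may therefore assume that $\lambda^\top\Phi^\infty(v;0)\ge\beta|v|^2$ for some $\beta>0$.

Let $S(z)$ be the minimum of $\sum_{k\ge0}\ell_\lambda(z_k,v_k)$ over square-summable inputs, starting from $z_0=z$. The objective is a bounded quadratic form in $(z,v)$ and is coercive in $v$. So $S$ is a finite quadratic form. Bellman's inequality is the first line of (11). Inequality (25) with $w=0$ extends to square-summable $v$ by density and gives (12).

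Every $z\in\mathcal X'$ is reachable from $0$ in $L\ge d$ steps. Let $V_L(z)$ be the least value of $\sum_{k<L}\ell_\lambda$ over the inputs $w$ that reach it. For such an input, this sum equals $\lambda^\top\Phi^\infty(w;0)-W(z)$, where $W(z)$ is the cost of the zero-input trajectory from $z$. Hence $V_L$ is a quadratic form with $V_L\ge-W$. It is nonincreasing in $L$, since zeros can be prefixed.

So $E=-\lim_LV_L$ is a quadratic form. The inequality $V_{L+1}(z^+)\le V_L(z)+\ell_\lambda(z,v)$ gives the second line of (11), and $\lambda^\top\Psi\ge0$ gives the third. Thus $\eta_j(x,y,\Theta)\le h_*$, and (13) follows.

*5) Rates:* The sets $\mathcal M_K$ are uniformly bounded. Every subsequence therefore has a further subsequence that converges in the Hausdorff metric to a compact set $\mathcal M$. By (18) and (13),
$$\max_{M\in\mathcal M}y^\top Mx=y^\top Ax+\sum_{j\in N}h_j^\infty(x,y).$$
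By Proposition 2, every such $\mathcal M$ has joint spectral radius $\varrho_\infty$, and $\varrho_K\to\varrho_\infty$. This proves Theorem 2.

Under the hypotheses of Corollary 1, $E\le0$ on $\mathcal X'$. Then (20) gives $\omega_j(x,v_0^{(j)})\le C|x|^2/K$ for every response. Strictness of (14) yields $\varepsilon>0$ such that $|Mx|_P^2\le|x|_P^2-(\varepsilon-C/K)|x|^2$ for all $M\in\mathcal M_K$. Hence $\varrho_\infty<1$. $\blacksquare$

### D. Proof of Proposition 3

*1) Monotonicity:* In either game, $H/2=\bar R\otimes I+(Q\mathbf 1^\top)\otimes\Gamma^\top\Gamma$, where $\Gamma$ is the impulse response matrix of the plant. We have $\|\Gamma\|_2^2\le(1-a)^{-2}<8.17$. It thus suffices that $X=\bar R+tQ\mathbf 1^\top$ have positive definite symmetric part for $(\delta,t)\in[0,1]\times[0,8.17]$.

The matrix $X$ is affine in each variable, so only the corners need checking. There its diagonal is positive and $4X_{11}X_{22}-(X_{12}+X_{21})^2>2$.

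*2) Stagewise rate:* Consider $(H+D)v=-Gx$ for one firm, with predicted states $x_k$. Put $\xi_k=\sum_{l=k+1}^{K-1}a^{l-k-1}x_l$. Stage $k$ reads $v_k=-\kappa_k\xi_k$, where $\kappa_k=(\bar R+D_k/2)^{-1}Q$ and $D_k$ is diagonal.

The principal minors of $\bar R$ are positive. By Cramer's rule, $\kappa_k$ lies in the convex hull $\Pi$ of
$$0,\qquad(Q_1/\bar R_{11},\,0),\qquad(0,\,Q_2/\bar R_{22}),\qquad\bar R^{-1}Q.$$
Each of these points is attained in a limit. For Firms 1 and 2 respectively, the last point is
$$\frac{(1.344-3.258\delta,\ \ 0.624+1.512\delta)}{5.56-3.9\delta},\qquad\frac{(1.344+1.08\delta,\ \ 0.624+0.12\delta)}{5.56-0.3\delta}.$$
In both games, $s_k=\mathbf 1^\top\kappa_k\ge0$. Backward induction gives $\xi_k=p_kx_{k+1}$, with $p_{K-2}=1$ and
$$x_{k+1}=\frac{ax_k}{1+p_ks_k},\qquad p_{k-1}=1+\frac{a^2p_k}{1+p_ks_k}.$$
By the density argument for (18), every response therefore has a first move of the form
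$$v_0=-\frac{a\,\kappa\,x}{1/p+\mathbf 1^\top\kappa},\qquad\kappa\in\Pi,\quad1\le p\le\bar p_K.\tag{26}$$
The value $p=\bar p_K$ is attained when $\kappa_k=0$ at all later stages.

From here on, $\kappa_1$ and $\kappa_2$ denote the components of $\kappa$. For Firm 2 we have $\kappa\ge0$, so its own gain lies in $[-a,0]$, and $0$ is attained. For Firm 1 we have $\kappa_2\ge0$, so its own gain is at least $-a$. Hence $\min\mathcal M_K\ge-a$.

Firm 1's gain is linear-fractional in $\kappa$, so its maximum occurs at one of the four points above. Among them it can be positive only at $\bar R^{-1}Q$, and it then increases with $p$. This gives (15).

*3) Planwise bound:* Use the weights $\lambda_i=1/Q_i$, and put $Y=\operatorname{diag}(Q)^{-1}\bar R$. A response to $x=1$ satisfies
$$\sum_{k<K}\big[v_k^\top Yv_k+(x_k-a^k)x_k\big]\le0.$$
For $\delta\in[0,0.65]$, the matrix $Y$ is a convex combination of its values at the two endpoints, whose symmetric parts are positive definite. For $k\ge2$, use $(x_k-a^k)x_k\ge-a^{2k}/4$. We obtain
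$$v_0^\top(Y+\mathbf 1\mathbf 1^\top)v_0+a\mathbf 1^\top v_0\le\frac{a^4}{4(1-a^2)}<0.0773.$$

This inequality must also hold for at least one endpoint value of $Y$. Let $\Sigma$ be the symmetric part of $Y+\mathbf 1\mathbf 1^\top$ at that endpoint. Then
$$\Big|v_{i,0}+\tfrac a2(\Sigma^{-1}\mathbf 1)_i\Big|^2\le(\Sigma^{-1})_{ii}\Big(0.0773+\tfrac{a^2}4\mathbf 1^\top\Sigma^{-1}\mathbf 1\Big).$$
Substituting the data gives the following ranges.

| Own first move | $\delta=0$ | $\delta=0.65$ |
|---|---|---|
| Firm 1 | $[-0.27,\ 0.10]$ | $[-0.31,\ 0.26]$ |
| Firm 2 | $[-0.11,\ 0.08]$ | $[-0.12,\ 0.07]$ |

By (18), $\mathcal M_K\subseteq[0.22,0.99]$.

*4) The instance of [1]:* For $\delta\le0.79$, global exponential stability follows from (15). Let $\delta\ge0.79$. The map $f$ is odd, so consider $x>0$.

While no bound is active, $\kappa=\bar R^{-1}Q$ at every stage and $\xi_0>\xi_1>\xi_2=0$. The largest predicted move therefore occurs at stage $0$. In Firm 1's game, $\kappa_2>|\kappa_1|$, $\kappa_2\ge0.73$ and $\mathbf 1^\top\kappa\le0.24$. By (26), $|u^{(1)}_{2,0}|\ge0.58\,ax$. In Firm 2's game, $\kappa\ge0$, $\mathbf 1^\top\kappa\le0.61$ and $1/p\ge0.7$, so all moves have size at most $0.47\,ax$.

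Hence $u^{(1)}_{2,0}$ is the first prediction to reach a bound, namely $-50$, at some $x_s>0$. The map $f$ is linear on $[-x_s,x_s]$.

By (16) and (26), $u^{(1)}_{2,0}$ is nonincreasing in $x$, so it stays at $-50$ for $x\ge x_s$. Firm 1's increments on that half-line thus have $\kappa_2=0$, which within $\Pi$ forces $\kappa_1\ge0$. Both firms' gains then lie in $[-a,0]$, and $f$ is $a$-Lipschitz on $[x_s,\infty)$.

If the origin is locally asymptotically stable, the slope on $[-x_s,x_s]$ has modulus below one, so $f$ is a contraction on $\mathbb R$. The converse is immediate. $\blacksquare$
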